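# A short proof of Vogel's stability theorems in multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiobjective program whose objectives and constraint set are replaced by estimates, and give short proofs of Vogel's theorems on semiconvergence in probability with a convergence rate. Suppose that the estimated image sets converge to a compact image set and stay in a fixed bounded set with high probability. Then the weakly efficient points are upper semiconvergent with the same rate. The efficient points are lower semiconvergent if and only if a domination condition holds, which is automatic for closed image sets. Under one-sided convergence and semicontinuity assumptions the argument also covers the solution sets, where lower semiconvergence requires an additional condition on the fibres of the objective. The only tools are finite covers and nested compact sets.

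*Key words:* Multiobjective programming, stability, convergence in probability, convergence rate.

## 1. Introduction

Consider a decision maker who would like to solve

$$\min_{x\in\Gamma} f(x), \tag{P}$$

where $\Gamma\subset\mathbb R^p$ is nonempty and closed and $f:\mathbb R^p\to\mathbb R^r$, but who only has estimates $\Gamma_n$ and $f_n$ based on a sample of size $n$. If a given error in these estimates has probability $o(\zeta_n)$, is the same true of a given error in the efficient points and in the solutions?

Vogel [7] answered this question in four theorems. The first concerns the efficient points and the other three the solution sets. Her proof of the first uses a uniformity lemma obtained by repeated extraction of subsequences, a covering by pairs of balls, and a further subsequence argument. The second theorem repeats the covering construction, the third nests one covering inside another, and the fourth passes through a scalar problem. In each covering argument the unfavourable event is traced back, case by case, to the assumptions.

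We argue in the opposite direction. With high probability the estimated problem is $\delta$-close to (P). Whenever this happens, its weakly efficient points lie in one deterministic compact set and, under a domination condition, its efficient points meet certain others. These compact sets shrink to the desired limits as $\delta\downarrow0$. No uniformity lemma is needed, because we select finitely many efficient points before selecting $\delta$. The subsequences, the case distinctions and the auxiliary scalar stability problem disappear as well.

The ingredients have a history. Domination conditions are classical in deterministic stability theory [4, 5, 6]; for their use together with small sections of the image set see also [1]. Relaxed notions of efficiency are used for sample approximations by Norkin [3]. Vogel summarized the stochastic theory in [8] and derived confidence sets, among other methods by relaxation, in [9]. Fibre conditions like our (S), and perturbation arguments for their necessity, are known from the deterministic theory [2, 10]. Our contribution is the short derivation of the theorems of [7], rates included, from their local and one-sided assumptions.

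Section 2 fixes the notions. Section 3 treats the efficient points and Section 4 the solution sets. Our Theorems 1–4 correspond to Theorems 1–4 of [7]. The later sections of [7], which verify the assumptions in particular models, are not considered here.

The copy of [7] available to us omits most formulas. We have therefore reconstructed the definitions and assumptions from its text and proofs, and we state them in full. In place of its conditions (VX) and (VF3) we use conditions (D) and (S). Theorem 1(i) and Proposition 1 show in what sense these are necessary.

## 2. Preliminaries

Let $(\Omega,\mathcal A,P)$ be a probability space. The surrogate problems are

$$\min_{x\in\Gamma_n(\omega)} f_n(x,\omega), \tag{P$_n$}$$

with $\Gamma_n(\omega)\subset\mathbb R^p$ and $f_n(\cdot,\omega):\mathbb R^p\to\mathbb R^r$. We suppress $\omega$ from now on.

The inequalities $\le$ and $<$ between vectors are required in every component. For $t\in\mathbb R$, the vector $y+t$ arises by adding $t$ to each component of $y$. Semicontinuity of vector functions is also meant componentwise. We use the maximum norm and write $U_\varepsilon G$ for the open $\varepsilon$-neighbourhood of a set $G$.

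Put $F=f(\Gamma)$. The sets of efficient and weakly efficient points are

$$E=\{y\in F:\text{ no } z\in F\setminus\{y\}\text{ satisfies } z\le y\},\qquad W=\{y\in F:\text{ no } z\in F\text{ satisfies } z<y\}.$$

The corresponding solution sets are $X^E=\Gamma\cap f^{-1}(E)$ and $X^W=\Gamma\cap f^{-1}(W)$. The sets $F_n,E_n,W_n,X_n^E,X_n^W$ are defined in the same way for (P$_n$).

Fix a convergence rate, that is, a bounded sequence $(\zeta_n)$ of positive numbers. A statement depending on $(n,\omega)$ holds *with high probability* (w.h.p.) if there are events $N_n$ with $P(N_n)=o(\zeta_n)$ such that it is true whenever $\omega\notin N_n$. If the sets on which it fails are measurable, as they are in [7], this just says that their probabilities are $o(\zeta_n)$. We need no measurability assumptions.

Finitely many statements that hold w.h.p. hold simultaneously w.h.p. In particular, they hold simultaneously for at least one pair $(n,\omega)$. These are the only facts about probability that we use.

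**Definition 1.** Random sets $G_n$ are

(i) *lower semiconvergent* to $G$, written $G_n\xrightarrow{l}G$, if for each $\varepsilon>0$ and each compact $K$ we have $G\cap K\subset U_\varepsilon G_n$ w.h.p.;

(ii) *upper semiconvergent* to $G$, written $G_n\xrightarrow{u}G$, if for each $\varepsilon>0$ and each compact $K$ we have $G_n\cap K\subset U_\varepsilon G$ w.h.p.

**Definition 2.** We write $f_n\xrightarrow{pl}f$ on $M$ if for each $x\in M$ and $\delta>0$ there is an open neighbourhood $V$ of $x$, independent of $(n,\omega)$, such that w.h.p.

$$f_n(v)>f(x)-\delta\quad\text{for all }v\in V.$$

We write $f_n\xrightarrow{pu}f$ on $M$ if $-f_n\xrightarrow{pl}-f$ on $M$.

These are the p-lower and p-upper semicontinuous convergence of [7]. Requiring them for each component separately is equivalent, since one can intersect $r$ neighbourhoods.

We record two standard facts.

**Lemma 1.** (i) *Let the compact sets $K_\delta$, $\delta>0$, decrease as $\delta\downarrow0$. An open set $V$ that contains their intersection contains $K_\delta$ for all small $\delta$.*

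(ii) *Let $S$ be compact and $g:S\to\mathbb R^r$ l.s.c. For each $z\in S$ there is an efficient point $e$ of $g(S)$ with $e\le g(z)$.*

**Proof.** (i) The nested compact sets $K_\delta\setminus V$ have empty intersection, so one of them is empty.

(ii) Let $x$ minimize $\sum_j g_j$ on the nonempty compact set $\{v\in S:g(v)\le g(z)\}$, and put $e=g(x)$. A point $v\in S$ with $g(v)\le e$ and $g(v)\ne e$ would lie in the same set and have a smaller sum. ∎

Lower semiconvergence can only hold if the surrogate problems have enough efficient points. We express this by the following approximate domination condition.

**(D)** For each $\delta>0$, w.h.p. every $z\in F_n$ admits a $y\in E_n$ with $y\le z+\delta$.

This is weaker than external stability, $F_n\subset E_n+\mathbb R^r_+$. By Lemma 1(ii) it holds whenever the sets $F_n$ are compact. It therefore holds in both settings of [7, Lemma 1]: continuous objectives on compact constraint sets, and objectives with finitely many values.

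## 3. Stability of the efficiency set

**Theorem 1.** *Assume that*

(A1) *$F$ is compact;*

(A2) *$F_n\xrightarrow{l}F$ and $F_n\xrightarrow{u}F$;*

(A3) *for some compact $K$ we have $F_n\subset K$ w.h.p.*

*Then:*

(i) *$E_n\xrightarrow{l}E$ if and only if* (D) *holds. In particular, $E_n\xrightarrow{l}E$ if the sets $F_n$ are closed.*

(ii) *$W_n\xrightarrow{u}W$.*

**Proof.** For $\delta>0$ and $e\in E$ put $F^\delta=F+[-\delta,\delta]^r$ and

$$A_\delta(e)=\{y\in F^\delta: y\le e+2\delta\},\qquad B_\delta=\{y\in F^\delta:\text{ no }z\in F\text{ satisfies }z+\delta<y\}.$$

Both sets are compact, the second because it arises from $F^\delta$ by removing open orthants. As $\delta\downarrow0$ they decrease to $\{y\in F:y\le e\}=\{e\}$ and to $W$, respectively.

Let $\varepsilon>0$. Since $E$ is bounded, it is covered by finitely many balls $U_\varepsilon\{e_i\}$ with $e_i\in E$. By Lemma 1(i) we can fix $\delta$ such that

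$$A_\delta(e_i)\subset U_\varepsilon\{e_i\}\ \text{ for all } i,\qquad B_\delta\subset U_\varepsilon W.$$

By (A3) and by (A2), applied with the compact set $F\cup K$, w.h.p.

$$F\subset U_\delta F_n\quad\text{and}\quad F_n\subset U_\delta F. \tag{1}$$

(i) Assume (D). Then w.h.p. both (1) and the property in (D) hold. For each $i$, (1) gives a $z\in F_n$ with $z<e_i+\delta$, and (D) gives a $y\in E_n$ with $y\le z+\delta$. Hence $y\in A_\delta(e_i)\subset U_\varepsilon\{e_i\}$. Thus $E\subset U_{2\varepsilon}E_n$ w.h.p.

(ii) Suppose that (1) holds and $y\in W_n$. If some $z\in F$ satisfied $z+\delta<y$, then (1) would give a $z'\in F_n$ with $z'<z+\delta<y$, which is impossible. Thus $W_n\subset B_\delta\subset U_\varepsilon W$ w.h.p.

This proves both convergence assertions, and only the supplements in (i) remain. If the $F_n$ are closed, they are compact w.h.p. by (A3), so (D) holds. Finally, let $E_n\xrightarrow{l}E$ and let $\delta>0$ be arbitrary. Then (1) and $E\subset U_\delta E_n$ hold w.h.p. Given $z\in F_n$, we find $z'\in F$ with $z'<z+\delta$, then $e\in E$ with $e\le z'$ by Lemma 1(ii), and then $y\in E_n$ with $y<e+\delta<z+2\delta$. This is (D). ∎

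**Remark.** The proof in [7] also passes from a point of $F_n$ to an efficient point below it, as is possible in the closed-valued setting of that paper. For arbitrary sets, (A1)–(A3) do not justify this step. If $F=[0,1]^2$ and $F_n=(0,1]^2\cup\{(0,1)\}$, then $E=\{(0,0)\}$ but $E_n=\{(0,1)\}$. Since (i) is an equivalence, it covers every case in which (A1)–(A3) and the conclusion hold.

Next we consider assumptions on the constraint sets and objectives themselves:

(VC1) $\Gamma_n\xrightarrow{l}\Gamma$;

(VC2) $\Gamma_n\xrightarrow{u}\Gamma$;

(VC3) for some compact $C$ we have $\Gamma_n\subset C$ w.h.p.;

(VF) $f_n\xrightarrow{pl}f$ and $f_n\xrightarrow{pu}f$ on $\Gamma$.

Under (VC1)–(VC3) the set $\Gamma$ is compact, and for each open set $V$,

$$\Gamma\cap V\ne\emptyset\ \Rightarrow\ \Gamma_n\cap V\neq\emptyset\ \text{ w.h.p.},\qquad\quad \Gamma\subset V\ \Rightarrow\ \Gamma_n\subset V\ \text{ w.h.p.} \tag{2}$$

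Indeed, the first implication is (VC1) with a one-point set $K$. Applied to $V=\mathbb R^p\setminus C$ and combined with (VC3), it shows that $\Gamma\subset C$, so $\Gamma$ is compact. An open set containing $\Gamma$ therefore contains some $U_\varepsilon\Gamma$, and the second implication follows from (VC2) and (VC3).

**Corollary.** (VC1)–(VC3) *and* (VF) *imply* (A1)–(A3), *and hence assertions* (i) *and* (ii) *of Theorem 1.*

**Proof.** Let $\delta>0$. Each $x\in\Gamma$ has an open neighbourhood $V_x$ such that w.h.p. $\|f_n-f(x)\|<\delta$ on $V_x$. For $v\in V_x\cap\Gamma$, the value $f_n(v)$ is w.h.p. within $\delta$ of both $f(x)$ and $f(v)$, so $\|f(v)-f(x)\|<2\delta$. Thus $f|_\Gamma$ is continuous, and (A1) follows.

Cover $\Gamma$ by finitely many $V_{x_i}$. By (2), w.h.p. $\Gamma_n$ lies in their union and meets each of them. Hence w.h.p. $F_n\subset U_\delta F$ and $F\subset U_{3\delta}F_n$. This gives (A2) and (A3). ∎

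## 4. Stability of the solution set

For the solution sets, (VF) can be replaced by one-sided assumptions:

(VF1) $f|_\Gamma$ is l.s.c., and $f_n\xrightarrow{pl}f$ on $\Gamma$;

(VF2) $f_n\xrightarrow{pu}f$ on some set $M\subset X^E$ with $f(M)=E$.

Upper convergence on $X^E$, or on any larger set, implies (VF2).

**Theorem 2.** *Under* (VC1)–(VC3), (VF1) *and* (VF2) *we have $X_n^W\xrightarrow{u}X^W$.*

The following one-sided version of (1) serves for all three theorems of this section.

**Lemma 2.** *Under the assumptions of Theorem 2, for each $\delta>0$ the following statements hold w.h.p.*

(a) *For every $x\in\Gamma_n$ there is an $x'\in\Gamma$ with $\|x-x'\|<\delta$ and $f(x')<f_n(x)+\delta$.*

(b) *For every $z\in\Gamma$ there is a $z'\in\Gamma_n$ with $f_n(z')<f(z)+2\delta$.*

**Proof.** (a) By (VF1), each $x'\in\Gamma$ has an open neighbourhood inside $U_\delta\{x'\}$ on which $f_n>f(x')-\delta$ w.h.p. Finitely many of these neighbourhoods cover $\Gamma$. By (2) they cover $\Gamma_n$ w.h.p.

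(b) The sets $\{z\in\Gamma:f(u)<f(z)+\delta\}$, $u\in M$, are open in $\Gamma$ by lower semicontinuity. They cover $\Gamma$ by Lemma 1(ii), since $f(M)=E$. Take a finite subcover, given by $u_1,\dots,u_k$. By (VF2) and (2), w.h.p. there is for each $i$ a point $z_i'\in\Gamma_n$ with $f_n(z_i')<f(u_i)+\delta$. This point serves for every $z$ in the $i$th set. ∎

**Proof of Theorem 2.** The sets

$$\tilde B_\delta=\{x\in\Gamma:\text{ no }z\in\Gamma\text{ satisfies }f(z)+3\delta<f(x)\}$$

are compact by lower semicontinuity, and they decrease to $X^W$ as $\delta\downarrow 0$. Given $\varepsilon>0$, use Lemma 1(i) to fix $\delta\le\varepsilon$ with $\tilde B_\delta\subset U_\varepsilon X^W$.

Suppose that (a) and (b) hold, and let $x\in X_n^W$. The point $x'$ from (a) lies in $\tilde B_\delta$, for otherwise some $z\in\Gamma$ would give

$$f_n(z')<f(z)+2\delta<f(x')-\delta<f_n(x).$$

Hence $X_n^W\subset U_{2\varepsilon}X^W$ w.h.p. ∎

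The remaining two theorems involve the fibres

$$X(e)=\{x\in\Gamma:f(x)=e\}=\{x\in\Gamma:f(x)\le e\},\qquad e\in E.$$

**Theorem 3.** *Let the assumptions of Theorem 2 and* (D) *hold, together with*

(S) *every open set that meets $X^E$ contains $X(e)$ for some $e\in E$.*

*Then $X_n^E\xrightarrow{l}X^E$.*

Condition (S) is evident when all these fibres are singletons. This is so if $f$ is one-to-one on $\Gamma$. It is also so if $\Gamma$ is convex and one objective satisfies $f_j(\frac{x+z}2)<\max\{f_j(x),f_j(z)\}$ for $x\neq z$, while the others are quasiconvex.

Without (S), the sets $X_n^E$ still come close to every fibre. We prove this first, since Theorem 3 follows from it at once.

**Theorem 4.** *Let the assumptions of Theorem 2 and* (D) *hold. For each $e\in E$ and $\varepsilon>0$, w.h.p. $X_n^E$ meets $U_\varepsilon X(e)$. In particular, w.h.p. $X_n^E$ meets $U_\varepsilon X^E$.*

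**Proof.** The compact sets $\tilde A_\delta=\{x\in\Gamma:f(x)\le e+4\delta\}$ decrease to $X(e)$ as $\delta\downarrow0$. Fix $\delta\le\varepsilon/2$ with $\tilde A_\delta\subset U_{\varepsilon/2}X(e)$, and fix $z\in X(e)$.

W.h.p. (a), (b) and the property in (D) hold. Take $z'$ from (b), then $x\in X_n^E$ with $f_n(x)\le f_n(z')+\delta$ from (D), and then $x'$ from (a). We obtain

$$f(x')<f_n(x)+\delta\le f_n(z')+2\delta<e+4\delta.$$

Thus $x'\in\tilde A_\delta$ and $x\in U_\varepsilon X(e)$. The last assertion follows because $E\ne\emptyset$ by Lemma 1(ii). ∎

**Proof of Theorem 3.** Let $\varepsilon>0$. Cover the bounded set $X^E$ by finitely many balls $U_\varepsilon\{x_i\}$ with $x_i\in X^E$. By (S), each ball contains a fibre. By Theorem 4, w.h.p. $X_n^E$ meets every $U_{2\varepsilon}\{x_i\}$, and then $X^E\subset U_{3\varepsilon}X_n^E$. ∎

We close by examining (D) and (S). The following proposition was not used above.

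**Proposition 1.** *Let the assumptions of Theorem 2 hold.*

(i) (D) *holds if the $F_n$ are closed. It also holds if the $\Gamma_n$ are closed and the $f_n$ are l.s.c.*

(ii) *If $X_n^E\xrightarrow{l}X^E$, then* (D) *holds.*

(iii) *Let $f$, as a function on $\mathbb R^p$, be l.s.c. at each point of $\Gamma$ and u.s.c. at each point of $M$. If* (S) *fails, there are deterministic surrogate problems that satisfy all other assumptions of Theorem 3 but not its conclusion.*

**Proof.** (i) Since $f$ is bounded below on $\Gamma$, Lemma 2(a) shows that $F_n$ is bounded below w.h.p. If $F_n$ is also closed, the set $\{y\in F_n:y\le z\}$ is nonempty and compact for each $z\in F_n$. It has an efficient point by Lemma 1(ii), and this point belongs to $E_n$. In the second case $\Gamma_n$ is compact w.h.p. by (VC3), and Lemma 1(ii) applies directly.

(ii) Any given neighbourhood of a point of $M$ now meets $X_n^E$ w.h.p. The proof of Lemma 2(b) therefore provides $z'\in X_n^E$. For $x\in\Gamma_n$, apply this with $z=x'$ from (a). Then $f_n(z')<f(x')+2\delta<f_n(x)+3\delta$, which gives (D).

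(iii) Let $V$ be an open set that meets $X^E$ and contains no fibre. Then $\Gamma\setminus V$ is nonempty and closed. Put

$$\Gamma_n=\Gamma,\qquad f_n(x)=f(x)+\tfrac1n\min\{1,\operatorname{dist}(x,\Gamma\setminus V)\}.$$

Conditions (VC1)–(VC3) are trivial. (VF1) and (VF2) follow from the semicontinuity of $f$ and from $f\le f_n\le f+1/n$. Condition (D) follows from Lemma 1(ii).

For $x\in\Gamma\cap V$ choose $e\in E$ with $e\le f(x)$, and choose $z\in X(e)\setminus V$. Then $f_n(z)=e\le f(x)<f_n(x)$. Hence $X_n^E\cap V=\emptyset$ for all $n$. Since $V$ is open and meets $X^E$, lower semiconvergence fails. ∎
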